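# A SHORT PROOF OF MODERATE DEVIATIONS FOR STABLE AUTOREGRESSIVE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of Worms's functional moderate deviations principle for unbounded additive functionals of a Lipschitz autoregressive model of order $p$. The Laplace transform of the associated martingale is computed directly, and the only large deviations theorem used is the finite-dimensional Gärtner–Ellis theorem. The proof also relaxes the growth condition $r+s<\beta/2$ of the original theorem to $r+s\le\beta$, which is optimal.

**Keywords:** Moderate deviations, Markov chains, martingales, exponential change of measure.

**AMS Subject Classification:** 60F10; 60J05.

## 1 Introduction

- The main result of [Wor99] on Markov chains, its Theorem 2, is a functional moderate deviations principle (MDP) for the sums
$$S_n=\sum_{k=0}^{n-1}\{g(X_k,\dots,X_{k-p+1})-\mu(g)\}.$$
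Here $(X_k)$ is a stable autoregressive model, not necessarily irreducible, $\mu$ is its stationary law, and $g$ may grow polynomially. We reprove this theorem in full. The separate part of [Wor99] on least squares estimators is not considered.

- The original proof shows that the bracket of a martingale converges outside events of exponentially small probability. We need only the *expectations* of the conditional covariances under exponentially tilted laws. Jensen's inequality keeps these laws under control, and a telescoping sum computes the expectations. The outcome is Proposition 1, from which the MDP follows as it does for Brownian motion. Section **2** contains the statements and Section **3** the proofs.

**Notations:**

∗ We write $\|\cdot\|$ for Euclidean norms, $\|\cdot\|_\infty$ for the uniform norm on $[0,1]$, and $x^{\mathsf T}$ for the transpose of $x$. The space of càdlàg maps from $[0,1]$ to $\mathbb R^q$ is $\mathcal D_1(\mathbb R^q)$. The constant $\mathcal C$ may change from line to line.

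∗ Random elements $\xi_n$ satisfy the large deviations principle (LDP) with speed $a_n\to\infty$ and rate $I$ if $I$ has compact level sets and, for all open $O$ and closed $F$,
$$\liminf\frac1{a_n}\log\mathbb P[\xi_n\in O]\ge-I(O),\qquad \limsup\frac1{a_n}\log\mathbb P[\xi_n\in F]\le-I(F),$$
where $I(B)=\inf_BI$.

## 2 Statement of the results for stable Markov chains

### 2.1 Introduction

**a) Earlier work**

Worms [Wor99] replaces $S_n$ by a martingale by means of the Poisson equation. He derives exponential convergence of its bracket from the Donsker–Varadhan upper bound, after extending that convergence to unbounded functions. He then truncates the martingale at a level depending on $n$, compares the two martingales and their brackets, and applies Puhalskii's criterion [Puh94] as in [Dem96].

The closest later work is that of Delyon, Juditsky and Liptser [DelJudLip05]. They control the bracket by a second Poisson equation and a martingale tail bound, apply Puhalskii's theorem, and regularize when the covariance is singular. Their result needs only Cramér's condition on the noise, but it concerns globally Lipschitz $g$, power speeds, and the sums rather than their paths. Exponential convergence of the bracket is also a hypothesis of the martingale criterion in [Dje02], and is a main step in the recent work [WanZhu26].

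Other methods work in different settings. Regeneration [CheGui04] and the spectral theory of [KonMey05] require irreducibility, and [DedMerPelUte09] treats bounded variables. Jirak [Jir26] obtains sharper, Cramér-type estimates for scalar stationary sums, on narrower ranges of deviations.

**b) Tools of the present proof**

We keep the martingale decomposition, which goes back to [GorLif78]. We dispense with large deviations of empirical measures, tail estimates for the bracket, truncation and Puhalskii's criterion. A singular covariance needs no special treatment.

The individual devices are known. Lemma 1 is a version of the estimates in [BenMetPri] and [Duf], and is proved here. Exponential tilting is Cramér's method; see [GraHae00] for martingales. Lyapunov bounds and telescoping sums for tilted laws are familiar in the theory of Feynman–Kac flows ([DelM], [Whi13], [FerRouSto18]). Polygonal approximation is the usual route to Schilder's theorem. Our contribution is the argument of Section **3.2**, which combines tilting, a Lyapunov bound and a telescoping sum to replace the steps listed above.

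We quote one large deviations result, [DemZei, Theorem 2.3.6].

**Theorem 1 (Gärtner–Ellis)** *Let $\xi_n$ be random vectors in $\mathbb R^\ell$ and let $a_n\to\infty$. Suppose that $\Lambda(v)=\lim a_n^{-1}\log\mathbb E\,e^{a_n\langle v,\xi_n\rangle}$ exists, is finite and is differentiable on all of $\mathbb R^\ell$. Then $(\xi_n)$ satisfies the LDP with speed $(a_n)$ and rate $x\mapsto\sup_v\{\langle v,x\rangle-\Lambda(v)\}$.*

### 2.2 Statement of the results

Consider the $\mathbb R^d$-valued model
$$X_{k+1}=f(Y_k)+\sigma(Y_k)\epsilon_{k+1},\qquad Y_k=(X_k,\dots,X_{k-p+1})\in\mathbb R^{dp}.$$
The functions $f$ and $\sigma$ are measurable, and $\sigma$ is positive and bounded. The noise $(\epsilon_k)_{k\ge1}$ is i.i.d. and independent of $Y_0$, whose law belongs to a family $\Phi$. Let $\pi$ be the transition kernel of $(Y_k)$, and let $\mathcal F_k$ be generated by $Y_0,\epsilon_1,\dots,\epsilon_k$. We fix a norm $|\cdot|$ on $\mathbb R^d$ and make three assumptions.

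**(L)** For some $\alpha_i\ge0$ with $0<\alpha_1+\dots+\alpha_p<1$, and all $x,y$,
$$|f(x)-f(y)|+\mathbb E|\epsilon_1|\;|\sigma(x)-\sigma(y)|\le\sum_{i=1}^p\alpha_i|x_i-y_i|.$$

**(E)** For some $\beta\ge1$ and $\tau>0$,
$$\mathbb E\,e^{\tau|\epsilon_1|^\beta}<\infty,\qquad\sup_{\nu\in\Phi}\int e^{\tau\|x\|^\beta}d\nu(x)<\infty.$$

**(G)** For some $r\ge0$ and $s>0$ with $r+s\le\beta$, the function $g:\mathbb R^{dp}\to\mathbb R^q$ belongs to $Li(r,s)$, that is,
$$\|g(x)-g(y)\|\le\mathcal C\|x-y\|^s(1+\|x\|^r+\|y\|^r).$$

These follow from the hypotheses of [Wor99, Theorem 2]. That theorem requires $\beta>2$ and $1\le r+s<\beta/2$, and has the larger factor $(\mathbb E|\epsilon_1|^\beta)^{1/\beta}$ in (L).

#### 2.2.1 Expansion of the Laplace transform

Section **3.1** shows that $\pi$ has a unique invariant law $\mu$, and that the series $G=\sum_{k\ge0}(\pi^kg-\mu(g))$ converges and solves the Poisson equation $G-\pi G=g-\mu(g)$. Set
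$$D_k=G(Y_k)-\pi G(Y_{k-1}),\qquad M_n=D_1+\dots+D_n,\qquad\Gamma=\pi(GG^{\mathsf T})-(\pi G)(\pi G)^{\mathsf T}.$$
Then $(M_n)$ is a martingale, $\mathbb E[D_kD_k^{\mathsf T}\mid\mathcal F_{k-1}]=\Gamma(Y_{k-1})$, and
$$S_n=M_n+G(Y_0)-G(Y_n).\tag{1}$$
The asymptotic covariance, written $S^2(g)$ in [Wor99], is
$$\Sigma=\mu(\Gamma)=\int\big(GG^{\mathsf T}-(\pi G)(\pi G)^{\mathsf T}\big)\,d\mu .$$

**Proposition 1** *Assume (L), (E) and (G). There are $\delta_0>0$ and $\mathcal C$ such that, for every initial law in $\Phi$, every $n$, and all vectors $\theta_1,\dots,\theta_n\in\mathbb R^q$ of norm at most $\delta\le\delta_0$,*
$$\Big|\log\mathbb E\exp\sum_{k=1}^n\langle\theta_k,D_k\rangle-\frac12\sum_{k=1}^n\theta_k^{\mathsf T}\Sigma\theta_k\Big|\le\mathcal C(\delta^2+n\delta^3).$$

#### 2.2.2 Moderate deviation principle

**Theorem 2** *Assume (L), (E) and (G), and let $a_n\to\infty$ with $a_n=o(n)$. Then $S_n/\sqrt{na_n}$ satisfies the LDP in $\mathbb R^q$ with speed $(a_n)$ and rate*
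$$I(u)=\sup_{\theta\in\mathbb R^q}\big\{\langle\theta,u\rangle-\tfrac12\theta^{\mathsf T}\Sigma\theta\big\}.$$
*The processes $\tilde X^{(n)}=(S_{[nt]}/\sqrt{na_n})_{0\le t\le1}$ satisfy the LDP in $\mathcal D_1(\mathbb R^q)$, for the uniform and hence for the Skorohod topology, with speed $(a_n)$ and rate*
$$J(\psi)=\begin{cases}\int_0^1I(\dot\psi(t))\,dt&\text{if $\psi$ is absolutely continuous and }\psi(0)=0,\\ \infty&\text{otherwise.}\end{cases}$$

<u>Remark 1:</u> The proof allows the initial law to vary with $n$ within $\Phi$. Both bounds of the LDP are therefore uniform over $\Phi$.

<u>Remark 2:</u> The condition $r+s\le\beta$ cannot be relaxed. Take $d=p=1$, $f=0$, $\sigma=1$, $X_0=0$, and a symmetric noise with $\mathbb P[|\epsilon_1|>x]=e^{-x^\beta}$. Let $g(x)=|x|^\gamma$ with $\gamma>\beta$, so that $g\in Li(\gamma-1,1)$. For $n\ge2$,
$$\mathbb P[S_n\ge\sqrt{na_n}]\ge\mathbb P\big[|\epsilon_1|^\gamma\ge n\mu(g)+\sqrt{na_n}\big]\ge\exp(-\mathcal Cn^{\beta/\gamma}).$$
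The upper bound thus fails on $[1,\infty[$ whenever $n^{\beta/\gamma}=o(a_n)$.

## 3 Proof of proposition 1 and theorem 2

### 3.1 Preliminary calculations

- **An adapted norm.** Put
$$\kappa=\frac{1-\sum_i\alpha_i}{p},\qquad\lambda=1-\kappa\in\,]0,1[,\qquad w_i=\sum_{j=i}^p(\alpha_j+\kappa),\qquad w_{p+1}=0.$$
Then $1=w_1\ge\dots\ge w_p>0$ and $\alpha_i+w_{i+1}=w_i-\kappa\le\lambda w_i$. Define $N(x)=\sum_iw_i|x_i|$ and $U=1+N$.

  Let $Y^x$ be the chain started at $x$, with the same noise for all $x$. Since $Y_1^x=(f(x)+\sigma(x)\epsilon_1,x_1,\dots,x_{p-1})$, assumption (L) and induction give
$$\mathbb E\,N(Y_k^x-Y_k^y)\le\lambda^kN(x-y).\tag{2}$$
In the same way, $|f(x)|\le|f(0)|+\sum_i\alpha_i|x_i|$ gives
$$U(Y_k)\le\lambda U(Y_{k-1})+(1-\lambda)\zeta_k,\qquad\text{where }\zeta_k=1+\frac{|f(0)|+|\epsilon_k|\sup\sigma}{\kappa}.$$
By convexity, for each $\gamma\ge1$,
$$U(Y_k)^\gamma\le\lambda U(Y_{k-1})^\gamma+\zeta_k^\gamma,\qquad\text{hence}\qquad\sup_k\mathbb E\,U(Y_k^x)^\gamma\le\mathcal C_\gamma U(x)^\gamma.\tag{3}$$

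  By (2) and (3), $\nu\mapsto\nu\pi$ is a strict contraction of the complete space of laws with a first moment, under the Kantorovich distance associated with $N$. Its fixed point $\mu$ is the limit law of $Y_k^x$ for every $x$. So $\mu$ is the only invariant law, and by (3) it has moments of all orders.

- **The Poisson equation.** For $\gamma\ge1$, let $\mathcal L_\gamma$ consist of the vector- or matrix-valued functions $h$ such that, for some $s'\in\,]0,\frac12]$ and some $\mathcal C$,
$$\|h(x)-h(y)\|\le\mathcal C\,N(x-y)^{s'}\,(U(x)+U(y))^{\gamma-s'}.$$
Since $N(x-y)\le U(x)+U(y)$, such a bound persists when $s'$ is decreased. It follows that $\mathcal L_\gamma$ is stable under sums, that its members are $O(U^\gamma)$, and that a product of two members lies in $\mathcal L_{2\gamma}$. It also follows that $Li(r,s)\subset\mathcal L_\beta$.

**Lemma 1** *Let $h\in\mathcal L_\gamma$. There is $\rho\in\,]0,1[$ such that $\|\pi^kh-\mu(h)\|\le\mathcal C\rho^kU^\gamma$ for all $k\ge0$. Moreover, $\pi h$ and $\sum_{k\ge0}(\pi^kh-\mu(h))$ belong to $\mathcal L_\gamma$.*

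*Proof:* Use the Cauchy–Schwarz inequality and the concavity of $u\mapsto u^{2s'}$, and then (2) and (3):
$$\begin{aligned}\|\pi^kh(x)-\pi^kh(y)\|&\le\mathcal C\,\big(\mathbb E\,N(Y_k^x-Y_k^y)\big)^{s'}\Big(\mathbb E\big[(U(Y_k^x)+U(Y_k^y))^{2(\gamma-s')}\big]\Big)^{1/2}\\&\le\mathcal C\lambda^{ks'}N(x-y)^{s'}(U(x)+U(y))^{\gamma-s'}.\end{aligned}$$
Integrating in $y$ against $\mu$ proves the first claim, with $\rho=\lambda^{s'}$. Taking $k=1$, or summing over $k$, proves the others. $\square$

Thus $G,\pi G\in\mathcal L_\beta$ and $\Gamma\in\mathcal L_{2\beta}$. The lemma also shows that a function $h\in\mathcal L_\beta$ with $\pi h=h$ is constant. Hence any solution of the Poisson equation in $Li(r,s)$ differs from $G$ by a constant and gives the same $\Sigma$.

- **A dominating scalar process.** Define
$$R_0=U(Y_0)^\beta,\qquad R_k=\lambda R_{k-1}+\zeta_k^\beta.$$
By (3), and because $R_{k-1}\le R_k/\lambda$, there is a constant $A>0$ such that
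$$1\le U(Y_k)^\beta\le R_k,\qquad\|G(Y_k)\|\le AR_k,\qquad\|D_k\|\le AR_k.\tag{4}$$
By (E), we can fix $c>0$ such that $b=\mathbb E\,e^{c\zeta_1^\beta}$ is finite and $\mathbb E\,e^{cR_0}$ is bounded over $\Phi$.

### 3.2 Proof of proposition 1

Take $\delta_0=c(1-\lambda)/(2A)$ and put $Z_k=\langle\theta_k,D_k\rangle$, so that
$$|Z_k|\le A\delta R_k\le\tfrac{1-\lambda}2\,cR_k.$$
Define tilted expectations recursively by $\mathbb E_0=\mathbb E$ and
$$z_k=\mathbb E_{k-1}e^{Z_k},\qquad\mathbb E_k[\,\cdot\,]=\frac1{z_k}\mathbb E_{k-1}[\,e^{Z_k}\,\cdot\,].$$
The finiteness of $z_k$ is checked below. We have $\mathbb E\,e^{Z_1+\dots+Z_n}=z_1\cdots z_n$, so it suffices to estimate each $z_k$.

The density of $\mathbb E_{k-1}$ with respect to $\mathbb E$ is $\mathcal F_{k-1}$-measurable. Consequently, *under $\mathbb E_{k-1}$ the variable $\epsilon_k$ keeps its law and remains independent of $\mathcal F_{k-1}$.* All constants below are independent of $k$, $n$, $\delta$, the $\theta_j$ and the initial law.

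- **The tilted laws have a bounded exponential moment.** Let $u_k=\mathbb E_{k-1}e^{cR_k}$, so that $u_1\le b\,\mathbb E\,e^{cR_0}$. Suppose that $u_k<\infty$. Then $z_k<\infty$, so $\mathbb E_k$ is well defined. Also $\mathbb E_{k-1}Z_k=0$, so $z_k\ge1$ by Jensen's inequality. A second use of Jensen's inequality gives
$$u_{k+1}=b\,\mathbb E_k\,e^{c\lambda R_k}\le b\,\mathbb E_{k-1}\,e^{Z_k+c\lambda R_k}\le b\,u_k^{(1+\lambda)/2}.$$
By induction,
$$u_k\le\max\{u_1,\,b^{2/(1-\lambda)}\}\le\mathcal C,\qquad\text{hence}\qquad\mathbb E_{k-1}\big[R_k^3\,e^{|Z_k|}\big]\le\mathcal C.\tag{5}$$
Since $|e^x-1-x-x^2/2|\le|x|^3e^{|x|}$, we obtain
$$z_k=1+\tfrac12\theta_k^{\mathsf T}\,\mathbb E_{k-1}[\Gamma(Y_{k-1})]\,\theta_k+O(\delta^3)=1+O(\delta^2).\tag{6}$$

- **The tilted covariances are close to $\Sigma$.** By (6) and $z_k\ge1$,
$$|e^{Z_k}/z_k-1|\le|e^{Z_k}-1|+(z_k-1)\le\mathcal C\delta R_ke^{|Z_k|}.$$
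If $\|h\|\le U^{2\beta}$, then $\|h(Y_k)\|\le R_k^2$, and (5) gives
$$\big\|\mathbb E_k\,h(Y_k)-\mathbb E_{k-1}\,\pi h(Y_{k-1})\big\|=\big\|\mathbb E_{k-1}\big[(e^{Z_k}/z_k-1)\,h(Y_k)\big]\big\|\le\mathcal C\delta.\tag{7}$$
The functions $h_j=\pi^j\Gamma-\Sigma$ satisfy $\pi h_j=h_{j+1}$, and $\|h_j\|\le\mathcal C\rho^jU^{2\beta}$ by Lemma 1. Write
$$\mathbb E_k\Gamma(Y_k)-\Sigma=\mathbb E\,h_k(Y_0)+\sum_{j=1}^k\big\{\mathbb E_j\,h_{k-j}(Y_j)-\mathbb E_{j-1}\,\pi h_{k-j}(Y_{j-1})\big\}.$$
The first term is $O(\rho^k)$, and by (7) the $j$-th summand is $O(\delta\rho^{k-j})$. Therefore $\mathbb E_k\Gamma(Y_k)=\Sigma+O(\rho^k+\delta)$.

Inserting this in (6) yields
$$\log z_k=\tfrac12\theta_k^{\mathsf T}\Sigma\theta_k+O(\rho^{k-1}\delta^2+\delta^3).$$
Summing over $k\le n$ proves the proposition. $\square$

### 3.3 Proof of theorem 2

We work with the uniform topology. Each random path below is a linear image of a finite-dimensional random vector, so it is Borel measurable for this topology.

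- **The LDP for polygons.** Fix $m\ge1$. Let $\mathcal P_m$ be the space of continuous paths that vanish at $0$ and are affine on each interval $[\frac{i-1}m,\frac im]$. Put $n_i=[ni/m]$, and let $\psi_{n,m}\in\mathcal P_m$ have the increments
$$\Delta_i=(M_{n_i}-M_{n_{i-1}})/\sqrt{na_n},\qquad1\le i\le m.$$
Given $v_1,\dots,v_m\in\mathbb R^q$, apply Proposition 1 with $\theta_k=\sqrt{a_n/n}\;v_i$ for $n_{i-1}<k\le n_i$. Here $\delta=O(\sqrt{a_n/n})\to0$ and $\delta^2+n\delta^3=o(a_n)$, so
$$\lim_n\frac1{a_n}\log\mathbb E\exp\Big(a_n\sum_{i=1}^m\langle v_i,\Delta_i\rangle\Big)=\frac1{2m}\sum_{i=1}^mv_i^{\mathsf T}\Sigma v_i.\tag{8}$$
By Theorem 1, $(\Delta_1,\dots,\Delta_m)$ satisfies the LDP with rate $\frac1m\sum_iI(mx_i)$. This is the value of $J$ at the polygon with increments $x_i$. Hence $(\psi_{n,m})_n$ satisfies the LDP in $\mathcal P_m$ with rate $J$.

- **Approximation by polygons.** For $\eta>0$, let $p_{n,m}(\eta)=\mathbb P[\|\tilde X^{(n)}-\psi_{n,m}\|_\infty>\eta]$. We claim that
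$$\lim_{m\to\infty}\limsup_{n\to\infty}\frac1{a_n}\log p_{n,m}(\eta)=-\infty.\tag{9}$$
Indeed, by (1),
$$\sqrt{na_n}\,\|\tilde X^{(n)}-\psi_{n,m}\|_\infty\le2\max_{k\le n}\|G(Y_k)\|+2\max_{i\le m}\ \max_{n_{i-1}\le k\le n_i}\|M_k-M_{n_{i-1}}\|.$$

  For the first term, (5) with all $\theta_k=0$ gives $\sup_k\mathbb E\,e^{cR_k}\le\mathcal C$. By (4),
$$\mathbb P\Big[\max_{k\le n}\|G(Y_k)\|>\eta\sqrt{na_n}\Big]\le\mathcal C(n+1)\,e^{-c\eta\sqrt{na_n}/A}.$$
Both $a_n$ and $\log n$ are $o(\sqrt{na_n})$, so $a_n^{-1}\log$ of this bound tends to $-\infty$.

  For the second term, let $v$ be a unit vector. Apply Doob's inequality to the submartingale $\exp\big(\sqrt{ma_n/n}\,\langle v,M_k-M_{n_{i-1}}\rangle\big)$, $n_{i-1}\le k\le n_i$. Its terminal expectation is given by (8), with $v_i=\sqrt m\,v$ and the other $v_j$ equal to zero. Thus
$$\limsup_n\frac1{a_n}\log\mathbb P\Big[\max_{n_{i-1}\le k\le n_i}\langle v,M_k-M_{n_{i-1}}\rangle>\eta\sqrt{na_n}\Big]\le-\eta\sqrt m+\tfrac12v^{\mathsf T}\Sigma v.$$
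Since $\eta$ is arbitrary, a union bound over $i$ and the $2q$ signed coordinate vectors proves (9).

- **Upper bound.** Diagonalizing $\Sigma$ shows that $\{J\le\ell\}$ is the image of the closed ball of radius $\sqrt{2\ell}$ in $L^2([0,1],\mathbb R^q)$ under the compact operator $\varphi\mapsto\Sigma^{1/2}\int_0^\cdot\varphi$. So $J$ has compact level sets.

  Let $F$ be closed, and let $F^\eta$ be its closed $\eta$-neighbourhood. Then
$$\mathbb P[\tilde X^{(n)}\in F]\le\mathbb P[\psi_{n,m}\in F^\eta]+p_{n,m}(\eta).$$
The LDP for polygons and (9) give $\limsup a_n^{-1}\log\mathbb P[\tilde X^{(n)}\in F]\le-J(F^\eta)$. By compactness of the level sets, $J(F^\eta)\uparrow J(F)$ as $\eta\downarrow0$.

- **Lower bound.** Let $O$ be open and let $\psi\in O$ satisfy $J(\psi)<\infty$. Choose $\eta$ such that the open ball $B(\psi,2\eta)$ lies in $O$. Then
$$\mathbb P[\tilde X^{(n)}\in O]\ge\mathbb P[\psi_{n,m}\in B(\psi,\eta)]-p_{n,m}(\eta).$$
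For large $m$, the interpolant $\psi_m\in\mathcal P_m$ of $\psi$ lies in $B(\psi,\eta)$, and $J(\psi_m)\le J(\psi)$ by convexity of $I$. The first term on the right is then at least $e^{-a_n(J(\psi)+o(1))}$. By (9), the second is negligible in comparison once $m$ is large enough. Hence $\liminf a_n^{-1}\log\mathbb P[\tilde X^{(n)}\in O]\ge-J(\psi)$.

This proves the LDP for the uniform topology, and therefore for the coarser Skorohod topology. Finally, the map $\psi\mapsto\psi(1)$ is continuous, and $\inf\{J(\psi):\psi(1)=u\}=I(u)$ by convexity. Applying both bounds to preimages under this map gives the LDP for $S_n/\sqrt{na_n}$. $\square$
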